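# Thinning into a Moment Class and Large-Deviation Bounds without Exponential Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Worst-case Chernoff bounds over a moment class can break down for unbounded observations, because a sample need not respect the constraints satisfied by its distribution. This paper shows that the sample can be made to respect them, at a cost independent of its size.

Let $X_1,\dots,X_N$ be i.i.d. with an unknown distribution $\pi$ satisfying $\langle\pi,f\rangle\preceq c$. Here $f$ takes values in a closed convex cone in $\mathbb R^n$, the order $\preceq$ is that of the cone, and $c$ is a known interior point. A randomized rule that does not depend on $\pi$ selects a subsample $Y$ such that

$$\frac1N\sum_i f(Y_i)\preceq c\ \text{ always},\qquad \operatorname{Law}(Y)\le 2\cdot 40^n\,\Pi_{N\pi},$$

where $\Pi_{N\pi}$ is the law of an i.i.d. sample from $\pi$ of Poisson$(N)$ size. Exponential growth in $n$ is unavoidable in general.

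Any error bound for a Poisson sample that is valid on the event where the constraints hold thus becomes unconditional. In particular, the retained sample obeys Chernoff bounds without exponential moments. For Poisson data on a Polish space, with $f$ continuous, it attains Bahadur's bound for every functional that is weakly continuous on the class.

A one-pass version, with relaxed constraints, applies to adaptively generated data. It gives stochastic subgradient descent on a bounded convex set the sub-Gaussian rate under known second-moment bounds.

## 1 Introduction & Background

Let $X_1,X_2,\dots$ be i.i.d. with unknown distribution $\pi$ on a measurable space $\mathsf X$. We write $\mathcal M$ for the finite positive measures on $\mathsf X$, $\mathcal M_1$ for the probability measures, and $\langle\nu,g\rangle$ for $\int g\,d\nu$.

Prior information is expressed through a closed convex cone $\mathcal C\subset\mathbb R^n$, with dual cone
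$$\Lambda:=\{\lambda:\lambda^Tz\ge0\text{ for all }z\in\mathcal C\}.$$
We write $z\preceq z'$ if $z'-z\in\mathcal C$, and $z\prec z'$ if $z'-z\in\operatorname{int}\mathcal C$. One assumption is in force throughout.

**(A1)** The function $f:\mathsf X\to\mathcal C$ is measurable, and $c\in\operatorname{int}\mathcal C$.

The moment class $\mathcal P$ and its counterpart among finite measures are

$$\mathcal P^\downarrow:=\{\nu\in\mathcal M:\langle\nu,\lambda^Tf\rangle\le\lambda^Tc\ \text{ for all }\lambda\in\Lambda\},\qquad \mathcal P:=\mathcal P^\downarrow\cap\mathcal M_1. \tag{1}$$

For integrable $f$ the condition reads $\langle\nu,f\rangle\preceq c$. Three cases are of particular interest:

(a) $\mathcal C=\mathbb R^n_+$ gives upper bounds on the means of $n$ non-negative functions.

(b) The positive semidefinite cone, with $f(x)=xx^T$, gives a bound on a second-moment matrix.

(c) If the first component of $f$ and of $c$ equals $1$, and $\mathcal C$ is the closed convex cone generated by $f(\mathsf X)$, then $\mathcal P$ contains the class $\{\pi:\langle\pi,f\rangle=c\}$. The two coincide when $\mathsf X$ is compact and $f$ is continuous.

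The compact version of (c) is the setting of Pandit and Meyn [1], who identified the worst-case Sanov rate-function:

$$\inf_{\pi\in\mathcal P}D(\mu\,\|\,\pi)=\max\{\langle\mu,\log\lambda^Tf\rangle:\lambda\in\Lambda,\ \lambda^Tc=1\}. \tag{2}$$

The optimizers are linked by the alignment condition $d\mu/d\pi^*=\lambda^Tf$. This leads to Chernoff bounds that are uniform over the class and that extend those of Hoeffding and Bennett.

Without boundedness such bounds can be void. Suppose it is known only that $\langle\pi,x^2\rangle\le1$, and let $\pi$ have mass $(2N\varepsilon)^{-2}$ at $2N\varepsilon$ and the rest at zero. For large $N$, the sample mean errs by more than $\varepsilon$ with probability of order $1/(N\varepsilon^2)$.

In this example every misleading sample violates the known constraint. We ask whether the constraints can be imposed on the sample itself, without knowing $\pi$ and without losing the probability bounds that come from independence.

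### 1.1 Screened estimates

The value of a sample that respects the constraints was established by Kontoyiannis and Meyn [2, Theorem 2.2]. Let $L_N$ denote the empirical distribution.

**Theorem 1.1.** (Screened Chernoff Bound [2]) *Let $\mathsf X=\mathbb R$, and let $h$ and $U$ be $\pi$-integrable, with $\operatorname{ess\,sup}(h-\beta U)<\infty$ for each $\beta>0$. For $\varepsilon,u>0$ put*
$$E=\{\mu\in\mathcal M_1:\langle\mu,h\rangle>\langle\pi,h\rangle+\varepsilon,\ \langle\mu,U\rangle<\langle\pi,U\rangle+u\}.$$
*Then $\mathsf P\{L_N\in E\}\le\exp(-N\inf_{\mu\in E}D(\mu\|\pi))$ for all $N$, and the infimum is positive.* $\square$

As pointed out in [2], this bound gives no guarantee when the test on $U$ fails. Under heavy tails the probability of failure can decay polynomially.

A large literature obtains unconditional bounds by designing an estimator for the problem at hand. For means, see [3, 4, 5, 6], and see [7] for optimal exponents over symmetric moment classes. Deleting observations to restore a constraint is also familiar, from filtering in robust statistics [8] and from contention resolution in combinatorial optimization [9]. There one controls a particular statistic, or the probability that each point survives.

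The results below control the entire law of the surviving sample. One deletion rule then serves every statistic and every confidence level.

### 1.2 Main results

Let $\mathsf X^*=\bigcup_{k\ge0}\mathsf X^k$. For $\nu\in\mathcal M$, the law on $\mathsf X^*$ of a Poisson sample with intensity $\nu$ is
$$\Pi_\nu:=e^{-\nu(\mathsf X)}\sum_{k\ge0}\frac{\nu^{\otimes k}}{k!}.$$
Two sampling schemes are considered, each with its own constant $K$.

- *Fixed size:* the data are $X_1,\dots,X_N$, i.i.d. with distribution $\pi\in\mathcal P$, and $K:=2\cdot40^n$.
- *Poisson:* the data have law $\Pi_{N\pi}$ with $\pi\in\mathcal P^\downarrow$, and $K:=40^n$.

The set of *admissible* samples is
$$A:=\Big\{y\in\mathsf X^*:\sum_if(y_i)\prec Nc\Big\}.$$

**Theorem 1.2.** (Thinning into a Moment Class) *Suppose that (A1) holds, and fix $N\ge1$ and either sampling scheme.*

(i) *There is a randomized rule, depending only on $(f,\mathcal C,c,N)$, that selects a subsequence $Y$ of the data such that $Y\in A$ always, and*
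$$\mathsf P\{Y\in B\}\le K\,\Pi_{N\pi}(B\cap A) \tag{3}$$
*for every $\pi$ allowed by the scheme and every measurable $B\subset\mathsf X^*$.*

(ii) *Let $\mathsf X=\mathcal C=\mathbb R^n_+$, $f(x)=x$, $c=(1,\dots,1)^T$ and $N\ge n$. Then no rule satisfies (3) with a constant smaller than $e^n$ in place of $K$.*

There is no slack in the constraints, and $K$ does not depend on $N$, $f$, $c$, or the shape of the cone. For any non-negative loss $\ell$, which may depend on $\pi$, the bound (3) gives
$$\mathsf E\,\ell(Y)\le K\int_A\ell\,d\Pi_{N\pi}.$$
So any procedure, applied to $Y$, has at most $K$ times the risk it would have if one could redraw a Poisson sample until it passed the screen.

Little is deleted. With fixed size, (3) and the Poisson lower-tail bound show that $j$ or more observations are lost with probability at most $Ke^{-j^2/2N}$.

The *retained empirical measure* is
$$\nu_N:=\frac1N\sum_i\delta_{Y_i}\in\mathcal P^\downarrow.$$
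In case (c), Carathéodory's theorem completes $\nu_N$, by at most $n$ atoms, to a distribution with moments exactly $c$.

We extend relative entropy to $\mathcal M$ by setting $D(\nu\|\pi)=\langle\pi,p\log p-p+1\rangle$ if $p=d\nu/d\pi$ exists, and $D(\nu\|\pi)=\infty$ otherwise.

**Theorem 1.3.** (Sanov's Theorem in a Moment Class) *Suppose that (A1) holds, and let $\nu_N$ be obtained from Theorem 1.2.*

(i) *Let $h$ be measurable, with $|h|\le M+\lambda^Tf$ for some $M<\infty$ and $\lambda\in\Lambda$. Under either scheme, for all $N$ and $r$,*
$$\mathsf P\{\langle\nu_N,h\rangle\ge r\}\le K\exp\Big(-N\inf\{D(\nu\|\pi):\nu\in\mathcal P^\downarrow,\ \langle\nu,h\rangle\ge r\}\Big). \tag{4}$$
*If $h^2\le\lambda^Tf$ and $\sigma^2=\lambda^Tc>0$, then for all $\varepsilon>0$,*
$$\mathsf P\{\langle\nu_N,h\rangle\ge\langle\pi,h\rangle+\varepsilon\}\le Ke^{-N\varepsilon^2/2\sigma^2}. \tag{5}$$

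*Suppose in addition that $\mathsf X$ is Polish and $f$ is continuous. Let $\Phi$ be a weakly continuous map from $\mathcal P^\downarrow$ to a metric space, and for a subset $E$ of that space put*
$$J_\pi(E):=\inf\{D(\nu\|\pi):\nu\in\mathcal P^\downarrow,\ \Phi(\nu)\in E\}.$$

(ii) *Under either scheme, $\Phi(\nu_N)\to\Phi(\pi)$ in probability, and for closed $E$,*
$$\limsup_{N\to\infty}N^{-1}\log\mathsf P\{\Phi(\nu_N)\in E\}\le-J_\pi(E).$$

(iii) *Under Poisson sampling, let $T_N$ be any estimator of $\Phi$ that is consistent throughout $\mathcal P^\downarrow$. Then for open $E$,*
$$\liminf_{N\to\infty}N^{-1}\log\mathsf P\{T_N\in E\}\ge-J_\pi(E).$$
*With fixed size, the same holds with $\mathcal P$ in place of $\mathcal P^\downarrow$, both in the consistency requirement and in $J_\pi$.*

Part (iii) is Bahadur's classical bound [10]. The new assertion is that, under Poisson sampling, one subsample attains it for every $\pi$ and every such $\Phi$. For parametric families, attainment of this bound is studied in [11].

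Many unbounded functionals are covered. Let $h$ be continuous, and suppose that $|h|\le M+\lambda^Tf$ can be arranged with $\lambda^Tc$ arbitrarily small. Truncating $h$ at $\pm M$ then shows that $\langle\nu,h\rangle$ is weakly continuous on $\mathcal P^\downarrow$. A bound on the $p$th moment in $\mathbb R^d$ therefore covers all continuous $h=o(|x|^p)$. For the raw sample, in contrast, Sanov's Theorem in a Wasserstein topology requires the corresponding exponential moments [12].

With fixed size the bounds in (ii) and (iii) need not agree, because $\nu_N$ may have mass $s<1$. For $\mu,\pi\in\mathcal M_1$ we have $D(s\mu\|\pi)\ge sD(\mu\|\pi)+(1-s)^2/2$. Hence only masses $s\ge1-\sqrt{2\beta}$ matter at exponent $\beta$.

The rule in Theorem 1.2 inspects the whole sample. If the constraints are relaxed, each decision can be made on arrival, and independence is no longer needed.

A *source* is a probability kernel $\pi(\cdot\mid y)$ from $\mathsf X^*$ to $\mathsf X$. Let $\Pi^\pi_N$ be the law of the sequence it generates in an independent Poisson$(N)$ number of steps. A *one-pass rule* makes at most $N$ draws. Each is taken from $\pi(\cdot\mid y)$, where $y$ is the sequence retained so far, and is at once kept or discarded. This covers i.i.d. data, adaptive queries, and Markov chains whose steps can be redrawn.

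**Theorem 1.4.** (One-Pass Thinning) *Let $b>0$. In each of the following cases there is a one-pass rule, not depending on the source, whose output $Y$ has the stated properties.*

(i) *If (A1) holds and $\pi(\cdot\mid y)\in\mathcal P$ for all $y$, then*
$$\sum_if(Y_i)\prec(N+b)c\ \text{ a.s.},\qquad \operatorname{Law}(Y)\le2(1+N/b)^n\,\Pi_N^\pi.$$

(ii) *If $\mathsf X=\mathbb R^d$, and each $\pi(\cdot\mid y)$ satisfies*
$$\mathsf E\,xx^T\preceq\sigma^2I,\qquad \mathsf E|x|^2\le\rho\sigma^2 \tag{6}$$
*for known $\sigma>0$ and $\rho\ge1$, then in the semidefinite order,*
$$\sum_iY_iY_i^T\prec(N+b)\sigma^2I\ \text{ a.s.},\qquad\operatorname{Law}(Y)\le2(1+N/b)^\rho\,\Pi_N^\pi.$$

The constant in (ii) is free of the dimension. This has the following consequence.

**Theorem 1.5.** (Sub-Gaussian Stochastic Optimization) *Let $F$ be convex on a compact convex set in $\mathbb R^d$ of diameter $\Delta>0$, with a minimizer $\theta^*$. Suppose that a query at $\theta$ returns a fresh random vector that satisfies (6) and whose mean is a subgradient of $F$ at $\theta$. Projected subgradient descent with one-pass thinning makes at most $N$ queries, and returns $\bar\theta$ such that, for every $\delta\in(0,1)$,*
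$$\mathsf P\Big\{F(\bar\theta)-F(\theta^*)>15\,\Delta\sigma\sqrt{\frac{\rho+\log(1/\delta)}N}\Big\}\le\delta.$$
*The algorithm does not depend on $\delta$.*

Under comparable assumptions, the bound of Das et al. [13] for clipped descent has $\sqrt\rho\,\log(\log N/\delta)$ in place of $\log(1/\delta)$. Their method needs only $O(d)$ memory, while the present one stores a $d\times d$ matrix. Note that (6) bounds uncentered moments.

Section 2.1 constructs the rule of Theorem 1.2, and Section 2.2 constructs the one-pass rules. The remaining proofs are in Section 2.3, and open questions are listed in Section 3.

## 2 Convexity & Thinning

We may assume that $\mathcal C$ contains no line. Otherwise, project $f$, $c$ and $\mathcal C$ orthogonally onto the span of $\Lambda$. This lowers $n$ and changes neither $\mathcal P^\downarrow$ nor the constraints on the sample. If $\Lambda=\{0\}$ there is nothing to enforce. After this reduction, $\Lambda$ has non-empty interior.

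### 2.1 A barrier and the deletion rule

Define
$$H(z):=\Big(\int_\Lambda e^{-\lambda^Tz}\,d\lambda\Big)^{-1},\qquad z\in\mathbb R^n,$$
with $1/\infty=0$. The integral is the Koszul–Vinberg characteristic function of the cone, and $-\log H$ is a standard barrier in convex programming [14, 15]. When $H(z)>0$, let
$$\gamma_z(d\lambda):=H(z)e^{-\lambda^Tz}\,d\lambda,$$
a probability measure on $\Lambda$, and let $m(z)\in\Lambda$ be its mean.

Part (iii) of the next lemma is a form of a known property of self-concordant barriers along recession directions [15].

**Lemma 2.1.**

(i) *The function $H$ is continuous on $\mathbb R^n$, non-decreasing for $\preceq$, and positively homogeneous of degree $n$. It is positive exactly on $\operatorname{int}\mathcal C$, where it is smooth and $\nabla\log H=m$.*

(ii) *If $\xi\sim\gamma_z$ and $a\in\mathcal C$, then $\operatorname{Var}(\xi^Ta)\le(m(z)^Ta)^2$.*

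(iii) *For $z\in\mathbb R^n$ and $a\in\mathcal C$, the function $s\mapsto H(z+sa)$ is convex on $\mathbb R$.*

**Proof.** (i) If $z$ is interior, then $\lambda^Tz\ge\epsilon|\lambda|$ on $\Lambda$ for some $\epsilon>0$. The integral is then finite and may be differentiated.

If $z$ is not interior, there is a non-zero $\lambda_0\in\Lambda$ with $\lambda_0^Tz\le0$. For a ball $B\subset\Lambda$, the integrand is bounded away from zero on $B+\mathbb R_+\lambda_0$, so the integral diverges. Fatou's lemma gives continuity of $H$ at such points. Monotonicity and homogeneity are immediate.

(ii) The variable $U=\xi^Ta$ is non-negative. If $a\ne0$ it has a log-concave density, by Prékopa's theorem. Every such variable satisfies $\mathsf EU^2\le2(\mathsf EU)^2$ [16].

(iii) At interior points, the second derivative of $H$ in the direction $a$ is
$$H\cdot\big[(m^Ta)^2-\operatorname{Var}(\xi^Ta)\big]\ge0.$$
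The set of $s$ with $z+sa\in\operatorname{int}\mathcal C$ is empty or is an open interval unbounded above. The function vanishes off this interval, and it is continuous and non-decreasing. It is therefore convex on $\mathbb R$. $\square$

**The rule.** Given data $x=(x_1,\dots,x_M)$ and a set $S\subset\{1,\dots,M\}$, let $z_S:=Nc-\sum_{i\in S}f(x_i)$. If $z_S\succ0$, put

$$q(x,S):=\int_\Lambda e^{-N\lambda^Tc}\prod_{i\notin S}\lambda^Tf(x_i)\ \gamma_{z_S/7}(d\lambda). \tag{7}$$

Otherwise put $q(x,S):=0$. The observations indexed by $S$ are retained with probability $q(x,S)/Z(x)$, where $Z(x):=\sum_Sq(x,S)$.

To see where (7) comes from, suppose that $\langle\pi,f\rangle=c$. Start from an admissible Poisson sample, and draw a multiplier $\lambda$ according to its unused budget. Then add Poisson points with intensity $N(\lambda^Tf)\pi$, a measure aligned with $\pi$ as in (2). The moment constraints make the likelihood factor of these points free of $\pi$. The rule is the posterior distribution of the set of original points.

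The main estimate is that the normalizing constant cannot be small.

**Proposition 2.2.** *For every $x\in\mathsf X^*$ we have $40^{-n}\le Z(x)<\infty$.*

Theorem 1.2 also yields a statement that involves no thinning. For $n=1$ it is, apart from the constant, a limiting case of Feige's inequality [17].

**Corollary 2.3.** *If $W$ is a compound Poisson vector with integrable jumps in a closed convex cone $\mathcal C\subset\mathbb R^n$, then $\mathsf P\{W\preceq\mathsf EW\}\ge40^{-n}$.*

**Proof.** Work in the span of $\mathcal C$, and fix an interior point $e$. Apply (3) under Poisson sampling, with $N=1$, $f(x)=x$, $c=\mathsf EW+\eta e$ and $B=\mathsf X^*$. Then let $\eta\downarrow0$. $\square$

### 2.2 One-pass rules

These rules realize a Doob transform by deletion. Write $yx$ for the sequence $y$ with $x$ appended.

Call a measurable function $G:[0,N]\times\mathsf X^*\to\mathbb R_+$ a *potential* for a source if the following hold:

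(a) $G(0,\emptyset)>0$, $G$ is non-decreasing in $t$, and $G(t,yx)\le G(t,y)$.

(b) Wherever $G(t,y)>0$, it is continuously differentiable in $t$, and the ratio $w(t,y,x):=G(t,yx)/G(t,y)$ satisfies
$$\int[1-w(t,y,x)]\,\pi(dx\mid y)\le\partial_t\log G(t,y). \tag{8}$$

A product of potentials is a potential, since $1-w_1w_2\le(1-w_1)+(1-w_2)$.

The associated rule simulates a unit-rate Poisson clock on $[0,N]$, conditioned to ring at most $N$ times. At a ring at time $t$ it draws $x\sim\pi(\cdot\mid y)$, and keeps $x$ with probability $w(t,y,x)$. We use the fact [18] that, for integer $N$,

$$\mathsf P\{\operatorname{Poisson}(N)\le N\}\ge\tfrac12. \tag{9}$$

**Proposition 2.4.** *The output of this rule satisfies $G(N,Y)>0$ a.s., and*
$$\operatorname{Law}(Y)\le2\,\frac{G(N,\emptyset)}{G(0,\emptyset)}\,\Pi_N^\pi.$$

**Proof.** The potential does not decrease with time, and an observation that would make it vanish is kept with probability zero. This proves the first claim.

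Run the rule first with an unconditioned clock. While the retained sequence equals $y$, acceptances arrive with intensity $w(t,y,x)\,\pi(dx\mid y)\,dt$.

Consider the outcome in which exactly $y_1,\dots,y_k$ are accepted, at times $s_1<\dots<s_k$. Put $s_0=0$, $s_{k+1}=N$ and $y^i=(y_1,\dots,y_i)$. With respect to $\prod_i ds_i\,\pi(dy_i\mid y^{i-1})$, this outcome has density
$$e^{-N}\prod_{i=1}^kw(s_i,y^{i-1},y_i)\ \prod_{i=0}^k\exp\Big(\int_{s_i}^{s_{i+1}}\!\!\int[1-w(t,y^i,x)]\,\pi(dx\mid y^i)\,dt\Big).$$
By (8), the $i$th exponential is at most $G(s_{i+1},y^i)/G(s_i,y^i)$. The two products then telescope, and the density is at most
$$e^{-N}\frac{G(N,y^k)}{G(0,\emptyset)}\le e^{-N}\frac{G(N,\emptyset)}{G(0,\emptyset)}.$$
Integration over the times contributes $N^k/k!$. This gives the bound without the factor 2. By (9), conditioning the clock at most doubles any probability. $\square$

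### 2.3 Proofs of the main results

**Proof of Proposition 2.2**

The integrand in (7) is bounded on $\Lambda$ because $c$ is interior, so $Z(x)<\infty$. Write $a=Nc$, $f_i=f(x_i)$ and $u_i=\lambda^Tf_i\ge0$. Homogeneity of $H$ gives

$$Z(x)=7^{-n}\int_\Lambda e^{-\frac87\lambda^Ta}\sum_SH(z_S)\prod_{i\in S}e^{u_i/7}\prod_{i\notin S}u_i\ d\lambda. \tag{10}$$

*Step 1: extremal weights.* We solve a version of the minimization in (2), with the constraint replaced by the barrier. Maximize
$$H\Big(a-\sum_iw_if_i\Big)^{3/5}\prod_iw_ie^{-w_i}$$
over $w\in\mathbb R_+^M$. This function is continuous, and it is positive when all $w_i$ are small and positive. It tends to zero at infinity, since its first factor is at most $H(a)^{3/5}$.

A maximizer therefore exists, with all $w_i>0$ and with $z:=a-\sum_iw_if_i\succ0$. Put $m=m(z)$. The first-order conditions are

$$w_i=\frac1{1+v_i},\qquad v_i:=\tfrac35\,m^Tf_i\ge0. \tag{11}$$

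*Step 2: the sum over subsets.* Restrict the integral (10) to multipliers of the form
$$\lambda=\tfrac7{10}m+\tfrac7{40}\xi,\qquad\xi\in\Lambda.$$
For these,
$$u_i=\tfrac76v_i+\tfrac7{40}\xi^Tf_i\ge\tfrac76v_i. \tag{12}$$
Let $\beta_i:=1+w_iu_i/7$, so that $\beta_i\le e^{u_i/7}$, and let $p_i:=\beta_i/(\beta_i+u_i)$. Since $w_iv_i\le1$, it follows from (12) that
$$\beta_iv_i\le v_i+u_i/7\le u_i.$$
The inequality $\beta_iv_i\le u_i$ is equivalent to $p_i\le w_i$.

Let $B_i$ be independent Bernoulli$(p_i)$ variables. Lemma 2.1 (iii) allows Jensen's inequality to be applied to one $B_i$ at a time. Together with monotonicity of $H$, this gives
$$\mathsf E\,H\Big(a-\sum_iB_if_i\Big)\ge H\Big(a-\sum_ip_if_i\Big)\ge H(z).$$
Hence the sum in (10) is at least
$$\sum_SH(z_S)\prod_{i\in S}\beta_i\prod_{i\notin S}u_i\ \ge\ H(z)\prod_i(\beta_i+u_i)=H(z)\prod_i(1+\alpha_iu_i),$$
where $\alpha_i:=1+w_i/7$.

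*Step 3: the integral over multipliers.* The change of variables from $\lambda$ to $\xi$ has Jacobian $(7/40)^n$. With $\xi\sim\gamma_z$ we obtain
$$Z(x)\ge40^{-n}\,\mathsf E\exp\Big(\xi^Tz-\tfrac87\lambda^Ta+\sum_i\log(1+\alpha_iu_i)\Big).$$
Now $\mathsf E\xi=m$ and $\mathsf E\lambda=\frac78m$. The first two terms in the exponent therefore have mean $m^T(z-a)=-\frac53\sum_iw_iv_i$. By Jensen's inequality, it remains to show that for each $i$,

$$\mathsf E\log(1+\alpha_iu_i)\ge\tfrac53w_iv_i. \tag{13}$$

*Step 4: a scalar inequality.* Drop the index $i$. We may assume that $v>0$. By (12) and Lemma 2.1 (ii),
$$\bar u:=\mathsf Eu=\tfrac{35}{24}v,\qquad\operatorname{Var}u\le\big(\tfrac7{24}v\big)^2=\tfrac1{25}\bar u^2.$$
The bound $\log(1+s)\ge s/(1+s/2)$ for $s\ge0$, followed by the Cauchy–Schwarz inequality, gives
$$\mathsf E\log(1+\alpha u)\ge\frac{(\alpha\bar u)^2}{\mathsf E[\alpha u(1+\alpha u/2)]}\ge\frac{\bar u}{\alpha^{-1}+\frac{13}{25}\bar u}.$$
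By (11),
$$\alpha^{-1}=\frac{7+7v}{8+7v}\le\frac78+\frac7{64}v.$$
Also $\frac{13}{25}\bar u=\frac{91}{120}v$, and $\frac7{64}+\frac{91}{120}<\frac78$. Thus $\alpha^{-1}+\frac{13}{25}\bar u\le\frac78(1+v)$, and
$$\mathsf E\log(1+\alpha u)\ge\frac87\cdot\frac{\bar u}{1+v}=\frac53wv.$$
This is (13). $\square$

**Proof of Theorem 1.2**

*Part (i).* Consider Poisson sampling, and put $\nu=N\pi$. The rule is well defined by Proposition 2.2, and its output lies in $A$ by construction.

Let $\ell\ge0$ be measurable on $\mathsf X^*$, and write $z(y)=Nc-\sum_if(y_i)$. A sample of size $k+j$ has $\binom{k+j}k$ index sets of size $k$. We bound $1/Z$ by $40^n$ and integrate out the $j$ deleted points:
$$\mathsf E\,\ell(Y)\le40^ne^{-\nu(\mathsf X)}\sum_{k\ge0}\frac1{k!}\int_{A\cap\mathsf X^k}\ell(y)\Big[\int_\Lambda e^{-N\lambda^Tc}\sum_{j\ge0}\frac{\langle\nu,\lambda^Tf\rangle^j}{j!}\,\gamma_{z(y)/7}(d\lambda)\Big]\nu^{\otimes k}(dy).$$
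By (1) we have $\langle\nu,\lambda^Tf\rangle\le N\lambda^Tc$, so the bracket is at most one. This proves (3).

With fixed size, draw $M$ from the Poisson$(N)$ law conditioned on $M\le N$. By (9), the law of $(X_1,\dots,X_M)$ is at most $2\Pi_{N\pi}$. Apply the preceding rule to this sequence.

*Part (ii).* Fix $s>1$, and let $e_1,\dots,e_n$ be the standard basis. Let $\pi$ have mass $1/(Ns)$ at each point $Nse_j$, and the remaining mass at the origin. Then $\pi\in\mathcal P$. A sample is admissible exactly when it avoids all the points $Nse_j$, so $\Pi_{N\pi}(A)=e^{-n/s}$. Taking $B=\mathsf X^*$ in (3) shows that the constant is at least $e^{n/s}$. Now let $s\downarrow1$. $\square$

Two of the remaining proofs use an inequality of Delyon [19]:

$$e^{s-s^2/6}\le1+s+s^2/3,\qquad s\in\mathbb R. \tag{14}$$

To verify it, note that the logarithm of the right side minus that of the left vanishes at zero, and has derivative $s^3/(9+9s+3s^2)$.

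**Proof of Theorem 1.3**

For $y\in\mathsf X^*$ write $\nu_y=N^{-1}\sum_i\delta_{y_i}$. For measurable $g$,

$$\int e^{N\langle\nu_y,g\rangle}\,\Pi_{N\pi}(dy)=e^{N\langle\pi,e^g-1\rangle}. \tag{15}$$

Optimizing over additive constants and applying the Donsker–Varadhan formula gives

$$D(\nu\|\pi)=\sup_g\{\langle\nu,g\rangle-\langle\pi,e^g-1\rangle\}. \tag{16}$$

The supremum is over bounded measurable $g$. When $\mathsf X$ is Polish it may be restricted to bounded continuous $g$.

*Part (i).* We follow Csiszár's argument for convex sets [20]. Let $B=\{y\in A:\langle\nu_y,h\rangle\ge r\}$. By (3) we may assume that $\Pi_{N\pi}(B)>0$.

Let $\nu$ be the mean of $\nu_y$ under $\Pi_{N\pi}(\cdot\mid B)$. Then $\nu\in\mathcal P^\downarrow$, so $h$ is $\nu$-integrable, and $\langle\nu,h\rangle\ge r$. For bounded $g$, Jensen's inequality and (15) give
$$\Pi_{N\pi}(B)\,e^{N\langle\nu,g\rangle}\le e^{N\langle\pi,e^g-1\rangle}.$$
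By (16), $\Pi_{N\pi}(B)\le e^{-ND(\nu\|\pi)}$. Now (4) follows from (3).

For (5), apply (3) and (15) with $g=\zeta h-\zeta^2h^2/6$. Both $\langle\nu_N,h^2\rangle$ and $\langle\pi,h^2\rangle$ are at most $\sigma^2$, so (14) yields
$$\mathsf E\exp\big(N\zeta\langle\nu_N-\pi,h\rangle\big)\le Ke^{N\zeta^2\sigma^2/2}.$$
Use Markov's inequality with $\zeta=\varepsilon/\sigma^2$.

*Part (ii).* Under $\Pi_{N\pi}$, the measure $\nu_y$ converges weakly to $\pi$ in probability. By (3) the same is true of $\nu_N$. This gives consistency.

Under $\Pi_{N\pi}$ the measure $\nu_y$ also satisfies the large-deviation upper bound with rate $D(\cdot\|\pi)$. For compact sets this follows from (15) and (16) by the usual covering argument [21, Theorem 4.5.3].

To extend it to closed sets, use tightness of $\pi$ to choose $g:\mathsf X\to[1,\infty]$ with compact sublevel sets and $\langle\pi,e^g\rangle<\infty$. The sets $\{\nu:\langle\nu,g\rangle\le R\}$ are compact, so (15) gives exponential tightness.

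Each function $\lambda^Tf$, $\lambda\in\Lambda$, is continuous and non-negative, so $\mathcal P^\downarrow$ is weakly closed. Hence $\Phi^{-1}(E)$ is closed in $\mathcal M$, and (3) completes the proof.

*Part (iii).* Take $\nu$ in the relevant class, with $\Phi(\nu)\in E$ and $D(\nu\|\pi)<\infty$. In either scheme, the relative entropy between the laws of the data under $\nu$ and under $\pi$ is $ND(\nu\|\pi)$. The data-processing inequality gives
$$ND(\nu\|\pi)\ge-\mathsf P_\nu\{T_N\in E\}\log\mathsf P_\pi\{T_N\in E\}-\log2.$$
By consistency, $\mathsf P_\nu\{T_N\in E\}\to1$. Divide by $N$, pass to the limit, and optimize over $\nu$. $\square$

**Proof of Theorem 1.4**

By Proposition 2.4 it suffices to exhibit potentials. In both cases below, only (8) needs verification.

*Part (i).* Take $G(t,y)=H(z)$, where $z=(b+t)c-\sum_if(y_i)$. For $z\succ0$, Lemma 2.1 (iii) gives
$$H(z-f(x))\ge H(z)\big[1-m(z)^Tf(x)\big].$$
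The left side of (8) is therefore at most $m(z)^Tc=\partial_t\log G$. By homogeneity, $G(N,\emptyset)/G(0,\emptyset)=(1+N/b)^n$.

*Part (ii).* We use a moving spectral barrier, a device due to Batson, Spielman and Srivastava [22]. Let
$$R=(b+t)\sigma^2I-\sum_iy_iy_i^T.$$
Put $G(t,y)=(b+t)^{\rho-d}\det R$ if $R\succ0$, and $G(t,y)=0$ otherwise. The acceptance probability is
$$w=(1-x^TR^{-1}x)_+.$$
Scalar weights of this shape appear in [5].

Let $\Sigma$ be the second-moment matrix of $\pi(\cdot\mid y)$. The matrix $Q=R^{-1}-I/((b+t)\sigma^2)$ is positive semidefinite. By (6), the left side of (8) is at most
$$\operatorname{tr}(R^{-1}\Sigma)\le\sigma^2\operatorname{tr}Q+\frac\rho{b+t}=\sigma^2\operatorname{tr}R^{-1}+\frac{\rho-d}{b+t}=\partial_t\log G.$$
Finally, $G(N,\emptyset)/G(0,\emptyset)=(1+N/b)^\rho$. $\square$

**Proof of Theorem 1.5**

*The algorithm.* Fix a starting point $\theta_1$ and the step size $\eta=\Delta/(2\sigma\sqrt{N\rho})$. To a vector $g$ returned at the current point $\theta_i$, attach the scalar
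$$s=\frac{|g|^2}{\rho\sigma^2}+\frac{\big(g^T(\theta_i-\theta_1)\big)^2}{\sigma^2\Delta^2}.$$
Its conditional mean is at most 2.

Thin the pairs $(g,s)$ using the product of two potentials from the preceding proof, both with $b=N$. The first is that of part (ii), applied to $g$. The second is that of part (i), applied to $s$ with $\mathcal C=\mathbb R_+$ and $c=2$.

A discarded vector leaves the iterate unchanged. A retained vector $g_i$ moves it to $\theta_{i+1}$, the projection of $\theta_i-\eta g_i$ onto the feasible set. If $k$ vectors are retained, return $\bar\theta=k^{-1}\sum_{i\le k}\theta_i$, or $\theta_1$ if $k=0$.

*Pathwise bounds.* By Proposition 2.4, the law of the retained sequence is at most $K'\Pi_N^\pi$, with $K'=2^{\rho+2}$. Moreover, almost surely,
$$k\le N,\qquad\sum_ig_ig_i^T\preceq2N\sigma^2I,\qquad\sum_is_i\le4N.$$
Put $a_i=g_i^T(\theta_i-\theta^*)$, and let $\bar a_i$ be the same expression with $g_i$ replaced by the mean of a query at $\theta_i$. Splitting $\theta_i-\theta^*$ at $\theta_1$ gives
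$$\sum_ia_i^2\le2(4+2)N\sigma^2\Delta^2=12N\sigma^2\Delta^2.$$
Summing the inequalities $|\theta_{i+1}-\theta^*|^2\le|\theta_i-\theta^*|^2-2\eta a_i+\eta^2|g_i|^2$ gives

$$\sum_ia_i\le\frac{\Delta^2}{2\eta}+\frac\eta2\cdot4N\rho\sigma^2=2\sigma\Delta\sqrt{N\rho}. \tag{17}$$

*Probability bounds.* Let $L=\rho+\log(1/\delta)$. Since $\rho\ge1$, we have $K'e^{-3L}\le\delta/2$. The error never exceeds $\sigma\Delta$, so the theorem is trivial unless $N\ge24L$. In that case the Poisson lower-tail bound gives
$$\mathsf P\{k<N/2\}\le K'e^{-N/8}\le\delta/2.$$

For the source without thinning, (14) shows that
$$\exp\Big(\sum_{i\le j}\big[\zeta(\bar a_i-a_i)-\tfrac16\zeta^2a_i^2-\tfrac13\zeta^2\sigma^2\Delta^2\big]\Big),\qquad j\ge0,$$
is a supermartingale. Its final value thus has mean at most one under $\Pi_N^\pi$, and at most $K'$ for the retained sequence. The pathwise bounds then give
$$\mathsf E\exp\Big(\zeta\sum_i(\bar a_i-a_i)\Big)\le K'\exp\big(\tfrac73\zeta^2N\sigma^2\Delta^2\big).$$
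On optimizing over $\zeta$, we find that $\sum_i(\bar a_i-a_i)\le\sigma\Delta\sqrt{28NL}$ except with probability $K'e^{-3L}\le\delta/2$.

Outside the two exceptional events, convexity and (17) yield
$$F(\bar\theta)-F(\theta^*)\le\frac1k\sum_i\bar a_i\le(4+2\sqrt{28})\,\sigma\Delta\sqrt{L/N}\le15\,\sigma\Delta\sqrt{L/N}.\qquad\square$$

## 3 Conclusions & Future Directions

Under (A1), known moment constraints can be transferred from a distribution to its sample. Relative to a Poisson sample, the probability of any event is inflated by at most a factor that depends only on the number of constraint functions. The construction rests on the multipliers of the worst-case Sanov bound (2), and on the convexity of $H$ along the cone.

The following questions remain open.

(a) The best base for the constant under Poisson sampling lies between $e$ and $40$. It would be interesting to know whether it equals $e$, even for $n=1$.

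(b) We have not given an efficient way to sample from (7), nor a version of Theorem 1.5 that uses $O(d)$ memory.

(c) With fixed sample size, the upper and lower bounds in Theorem 1.3 can differ. In particular, we do not claim that $\nu_N$ makes full use of equality constraints.

(d) All of the rules require the moment bounds to be known. Theorem 1.4 also requires that a discarded observation leave the source unchanged, which excludes passively observed Markov chains.
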